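\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathrm P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\eps}{\varepsilon}

\title{A sharp oracle inequality for data driven estimation\\ of the Laplace-Beltrami operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of a graph Laplacian as an estimator of the Laplace-Beltrami operator depends on its bandwidth. Chazal, Giulini and Michel \cite{CGM16} proved an oracle inequality for a Lepski rule, which requires knowledge of the manifold and whose guarantee loses a constant factor. We propose a rule that uses only the sample points, the values of the function at these points and the dimension, with no constant to calibrate. It satisfies an oracle inequality with leading constant one in front of the actual loss. The earlier bound appears only in the remainder, where it is essentially multiplied by a power of the bandwidth. For smooth densities and functions the selected bandwidth is asymptotically optimal. We also prove that no estimator can do without a remainder of this kind.
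\end{abstract}

\section{Introduction}

Many methods of geometric data analysis, among them Laplacian eigenmaps \cite{BN03} and diffusion maps \cite{CL06}, rest on the approximation of a Laplace-Beltrami operator by a graph Laplacian. For a prescribed sequence of bandwidths this approximation is well understood. Its action on a fixed function is studied in \cite{BN08,GK06,HAL07,Sin06}, and minimax rates for spectral quantities have been obtained more recently in \cite{GLV25,CD25}.

Much less is known when the bandwidth is chosen from the data. Let $X_1,\dots,X_n$ be independent points with distribution $\PP$ and density $p$ on a $d$-dimensional submanifold $M$ of $\R^m$. The unnormalized graph Laplacian of a function $f$ is
\[
\hat\Delta_hf(y)=\frac1{nh^{d+2}}\sum_{i=1}^nK\Big(\frac{y-X_i}h\Big)\,[f(X_i)-f(y)],
\qquad K(x)=\frac{e^{-|x|^2/4}}{(4\pi)^{d/2}} .
\]
It estimates $p\Delta_\PP f$, where $\Delta_\PP$ is the weighted Laplace-Beltrami operator. Building on \cite{LM16}, Chazal, Giulini and Michel select a bandwidth $\tilde h$ in a finite family by Lepski's method. They prove \cite[Theorem 3.1]{CGM16} that, with high probability,
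\begin{equation}\label{eq:cgm}
\|\hat\Delta_{\tilde h}f-p\Delta_\PP f\|_{L^2(M)}\le\inf_h\Big\{3\bar D(h)+(1+\sqrt2)\sqrt{b\bar V(h)}\Big\},
\end{equation}
where $\bar D$ and $\bar V$ are majorants of the bias and of the variance, and $b$ is a tuning constant. Their rule cannot be computed from a point cloud: it involves integrals over $M$, and $\bar V$ involves the geometry of $M$ and the derivatives of $f$. They leave open both a version with empirical norms and a rigorous calibration of the constants.

We know of no later improvement of \eqref{eq:cgm}. Other tuning methods are proposed in \cite{LW08,PM14}, and \cite{AMHO26} proves the consistency of a cross-validated choice among finitely many kernels for kernelized diffusion maps. The theory is more complete for density estimation. In Euclidean space, cross-validation is asymptotically optimal \cite{Sto84} and extends to derivatives \cite{HMW90,CD13}, and penalized comparison to overfitting gives oracle inequalities with leading constant close to one \cite{LMR17}. See also \cite{PN19} for the sphere and \cite{BH21} for Lepski's method on an unknown submanifold.

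In this paper we improve \eqref{eq:cgm}, for the same estimator and the same norm, with a bandwidth $\hat h$ computed from $d$ and $(X_i,f(X_i))_{i\le n}$ alone. Let $\ell(h)$ be the squared error of $\hat\Delta_hf$. Theorem~\ref{thm:main} states that for any $\delta>0$, with high probability,
\[
\ell(\hat h)\le\inf_{0<h\le1}\Big\{\ell(h)+n^\delta h^\kappa\big(D(h)^2+V(h)\big)\Big\},\qquad\kappa=\min\{1/2,\,2/d\},
\]
where $D$ and $V$ are of the same order as $\bar D$ and $\bar V$. Asymptotic optimality follows (Theorem~\ref{thm:opt}). Theorem~\ref{thm:low} shows that the remainder cannot be removed, even with an arbitrary leading constant.

The idea of comparing each estimator with a pilot and discarding the diagonal terms comes from \cite{HMP92,LMR17}. In \cite{LMR17} the squared bias of the pilot enters the oracle inequality additively. For us this would not give the gain $h^\kappa$, because the pilot is evaluated at sample points and cannot be made arbitrarily narrow. The main new ingredient is Proposition~\ref{prop:orth}: the bias of the pilot is almost orthogonal to the differences between the mean graph Laplacians being compared.

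Section~\ref{sec:proc} defines the procedure and Section~\ref{sec:res} states the results. Section~\ref{sec:sketch} derives the oracle inequality from three propositions. Sections~\ref{sec:pract} and~\ref{sec:disc} contain practical remarks and a discussion. All remaining proofs are in the appendices.

\section{A risk estimation procedure for the graph Laplacian}\label{sec:proc}

Throughout, $M$ is smooth, compact and without boundary, with volume measure $\mu$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. With $\Delta=\operatorname{div}\nabla$, the target is
\[
p\Delta_\PP f=p\,\Delta f+2\,\nabla p\cdot\nabla f .
\]
This is the limit of $\E\hat\Delta_hf$, and it is the operator used in the proofs of \cite{CGM16}. (The definition displayed there differs by a sign convention and by the factor $2$.) We allow $f$ to take values in a separable real Hilbert space $\mathsf F$, whose inner product and norm are written $u\cdot v$ and $|u|$. The setting of \cite{CGM16} is $\mathsf F=\R$.

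\subsection{The selection rule}

Put $H_h(x)=h^{-d-2}K(x/h)$ and
\[
A_h(y,x)=H_h(y-x)\,[f(x)-f(y)],\qquad u_h=\E\hat\Delta_hf=\int A_h(\cdot,x)\dd\PP(x).
\]
The bias, the loss and the risk are
\[
b_h=u_h-p\Delta_\PP f,\qquad\ell(h)=\|\hat\Delta_hf-p\Delta_\PP f\|^2,\qquad R(h)=\E\,\ell(h).
\]
We set
\[
N=\lfloor n/2\rfloor,\qquad\eps=n^{-1/d},\qquad\tau=n^{-1/(d+3)},\qquad\mathcal H=[n^{-1/(d+1)},1].
\]
The second half of the sample provides weights that turn empirical means into approximate integrals over $M$:
\[
w=1/\hat p,\qquad\hat p(y)=\frac1{(n-N)\tau^d}\sum_{i>N}K\Big(\frac{y-X_i}\tau\Big).
\]
The first half provides the criterion
\begin{multline}\label{eq:crit}
\Crit(h)=\frac1{N(N-1)(N-2)}\sum_{i,j,k}w(X_i)\,A_h(X_i,X_j)\cdot\big[A_h(X_i,X_k)-2A_\eps(X_i,X_k)\big]\\
+\frac1{nN(N-1)}\sum_{i,j}w(X_i)\,|A_h(X_i,X_j)|^2,
\end{multline}
where the sums run over distinct indices in $\{1,\dots,N\}$. The first term estimates $\|u_h-u_\eps\|^2-\|u_\eps\|^2$ and the second estimates the variance. We define $\hat h$ as the smallest minimizer of $\Crit$ on $\mathcal H$. The final estimator $\hat\Delta_{\hat h}f$ uses all $n$ points.

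\subsection{Bias and variance of the graph Laplacian}

We assume that $p\in\mathcal C^1$, $f\in\mathcal C^2$ and, for some $B\ge1$ which the procedure does not use,
\begin{equation}\label{eq:class}
\|p\|_{\mathcal C^1}\le B,\qquad\|f\|_{\mathcal C^2}\le B,\qquad\min p\ge1/B,\qquad\|\nabla f\|\ge1/B.
\end{equation}
The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $M$, on $B$ and on fixed exponents. Define
\[
D(h)=\sup_{0<s\le h}\|b_s\|,\qquad V(h)=\frac1{nh^{d+2}} .
\]
The term $\bar D(h)=\max\{\|b_h\|,\sup_{0<s\le h}\|b_s-b_h\|\}$ of \eqref{eq:cgm} lies between $D(h)/2$ and $2D(h)$, and $\bar V(h)$ is of order $V(h)$.

\begin{prop}\label{prop:var}
For $0<h\le1$ we have $\|u_h\|_\infty+\|b_h\|_\infty\lesssim1$ and $R(h)=\|b_h\|^2+v(h)$, where
\[
v(h)=\frac1n\Big(\iint|A_h(y,x)|^2\dd\mu(y)\dd\PP(x)-\|u_h\|^2\Big)\lesssim V(h).
\]
There is $h_0=h_0(M,B)>0$ such that $v(h)\gtrsim V(h)$ for $h\le h_0$.
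\end{prop}

The proof is in Appendix~\ref{pf:var}.

\section{Results}\label{sec:res}

Our main result compares the loss of the selected estimator with the loss of every graph Laplacian built on the same sample.

\begin{thm}\label{thm:main}
Let $\kappa=\min\{1/2,2/d\}$ and $\delta,q>0$. There is $n_0=n_0(M,B,\delta,q)$ such that, for all $n\ge n_0$ and all $(p,f)$ satisfying \eqref{eq:class}, with probability at least $1-n^{-q}$,
\begin{equation}\label{eq:main}
\ell(\hat h)\le\inf_{0<h\le1}\Big\{\ell(h)+n^\delta h^\kappa\big(D(h)^2+V(h)\big)\Big\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:mainE}
\E\,\ell(\hat h)\le\inf_{0<h\le1}\Big\{R(h)+n^\delta h^\kappa\big(D(h)^2+V(h)\big)\Big\}.
\end{equation}
\end{thm}

Since $\delta$ is arbitrary, at any polynomially small bandwidth the remainder is smaller than the square of the bound in \eqref{eq:cgm} by a power of $n$. If $D(h)\lesssim h^\beta$, then \eqref{eq:mainE} gives $\E\,\ell(\hat h)\lesssim n^{-2\beta/(2\beta+d+2)}$. For $p\in\mathcal C^2$ and real $f\in\mathcal C^3$ one has $D(h)\lesssim h$ by \cite[Proposition 3.2]{CGM16}. The rate $n^{-1/(d+4)}$ of \cite[Theorem 3.3]{CGM16} for the norm of the error is therefore attained by a computable rule.

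To turn the remainder into a multiplicative factor, we say that the bias has \emph{order} $\beta\in(0,\infty]$ if $\log\|b_h\|/\log h\to\beta$ as $h\to0$, with the convention $\log0=-\infty$.

\begin{prop}\label{prop:order}
If $p$ and $f$ are $\mathcal C^\infty$, the bias has an order $\beta\in\{2,4,6,\dots\}\cup\{\infty\}$.
\end{prop}

\begin{thm}\label{thm:opt}
Fix $(p,f)$ satisfying \eqref{eq:class} whose bias has order $\beta$. If $\beta<\infty$, there is $\bar h>0$ such that for every $c<\kappa/(2\beta+d+2)$, almost surely for $n$ large enough,
\[
\ell(\hat h)\le(1+n^{-c})\min_{h\in\mathcal H,\ h\le\bar h}\ell(h)
\qquad\text{and}\qquad
\E\,\ell(\hat h)\le(1+n^{-c})\inf_{0<h\le\bar h}R(h).
\]
If $\beta=\infty$, the same holds with $\bar h=n^{-\alpha}$, for every $0<\alpha<1/(d+1)$ and $c<\alpha\kappa$.
\end{thm}

One could hope for a purely multiplicative inequality that holds uniformly under \eqref{eq:class}. The next result rules this out for all estimators, including those that know $M$ and $f$.

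\begin{thm}\label{thm:low}
Let $M$ be the unit sphere of $\R^3$. There are smooth real functions $f^{(n)}$, converging in $\mathcal C^3$ to the coordinate $x_3$, and smooth densities $p^{(n)}_1,p^{(n)}_2$, converging in $\mathcal C^2$ to the uniform density, with the following property. For $n$ large enough and any estimator $\tilde T$, at least one of the two pairs $(p,f)=(p_j^{(n)},f^{(n)})$ satisfies
\[
\E\,\|\tilde T-p\Delta_\PP f\|^2\gtrsim n^{1/100}\inf_{0<h\le1}\Big\{R(h)+h^5\big(D(h)^2+V(h)\big)\Big\}.
\]
\end{thm}

Thus a remainder is needed in Theorem~\ref{thm:main}, and the factor in front of $D(h)^2$ cannot decay faster than a fixed power of $h$.

\section{Sketch of the proof of Theorem \ref{thm:main}}\label{sec:sketch}

For $h\le h'$, the difference $\Crit(h)-\Crit(h')$ estimates $R(h)-R(h')$. With $g=u_h-u_{h'}$, its main systematic error is $-2\langle g,b_\eps\rangle$, and its most delicate fluctuation has size $n^{-1/2}\|g\|_{H^1}$. Unlike a kernel density estimator, $u_h$ is no smoother than $f$, so neither term is controlled by the smoothness of the kernel. The following deterministic statement controls both by $D(h)$. We decrease $h_0$ if necessary.

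\begin{prop}\label{prop:orth}
Let $\gamma,k>0$ and $0<\eps\le h\le h'\le1$, with $h\le h_0$. Put $g=u_h-u_{h'}$ and $\mathsf D=D(h)+h^k$. Then
\begin{align}
\|g\|_{H^1}&\lesssim h^{-1-\gamma}\,(\|g\|+\mathsf D),\label{eq:bern}\\
|\langle g,b_\eps\rangle|&\lesssim\eps^{-\gamma}\,\big(h+\eps^2/h^2\big)\,\mathsf D\,(\|g\|+\mathsf D).\label{eq:orth}
\end{align}
\end{prop}

We write $Y\prec Z$ if for all $\gamma,q>0$ we have $|Y|\le n^\gamma Z$ with probability at least $1-n^{-q}$ for $n$ large enough, uniformly under \eqref{eq:class} and in the bandwidths involved. Such a bound holds \emph{simultaneously} if a single event serves for all these bandwidths. Let
\[
\sigma(h)=h^{d/2}V(h),\qquad W(h,h')=D(h)^2+V(h)+\|b_{h'}\|^2 .
\]

\begin{prop}\label{prop:loss}
Simultaneously for $h\in\mathcal H$,
\[
\ell(h)-R(h)\prec\sigma(h)+\frac{\|b_h\|}{h\sqrt n}.
\]
\end{prop}

\begin{prop}\label{prop:crit}
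Fix $\alpha>0$. Simultaneously for $h\le h'$ in $\mathcal H$ with $h\le n^{-\alpha}$,
\[
\Crit(h)-\Crit(h')-\big(R(h)-R(h')\big)\prec h^\kappa\,W(h,h').
\]
\end{prop}

We now deduce the theorem. We may assume $\delta\le1$ and $q\ge3$. Put $\alpha=\delta/(d+4)$, $\gamma=\alpha\kappa/2$ and $S=D^2+V$, so that $R\lesssim S$. We work on the event where the last two propositions hold with the factor $n^\gamma$.

Let $h\in\mathcal H$ with $h\le n^{-\alpha}$, and set $s=\min\{h,\hat h\}$, $s'=\max\{h,\hat h\}$. We have $D(s)\le D(h)$ and $\|b_{\hat h}\|^2\le R(\hat h)$. If $\hat h<h$, then also $V(\hat h)\lesssim R(\hat h)$ by Proposition~\ref{prop:var}. Hence
\[
W(s,s')\lesssim S(h)+R(\hat h).
\]
The function $\sigma$ is decreasing and $1/(s\sqrt n)=s^{d/2}V(s)^{1/2}$. So the bound of Proposition~\ref{prop:loss} is at most $2h^\kappa W(s,s')$ at both $s$ and $s'$. Since $\Crit(\hat h)\le\Crit(h)$, we obtain
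\[
\max\big\{R(\hat h)-R(h),\ \ell(\hat h)-\ell(h),\ \ell(\hat h)-R(\hat h)\big\}\le Cn^\gamma h^\kappa\big(S(h)+R(\hat h)\big).
\]
As $n^\gamma h^\kappa\le n^{-\gamma}$, the first of these inequalities gives $R(\hat h)\lesssim S(h)$ for large $n$. The other two then give
\begin{equation}\label{eq:core}
\ell(\hat h)\le\ell(h)+C'n^\gamma h^\kappa S(h)\qquad\text{and}\qquad\ell(\hat h)\lesssim S(h).
\end{equation}

For the remaining bandwidths we use the second inequality at $n^{-\alpha}\in\mathcal H$. If $n^{-\alpha}<h\le1$, then
\[
\ell(\hat h)\lesssim S(n^{-\alpha})\le n^{\alpha(d+2)}S(h)\le n^{\alpha(d+3)}h^\kappa S(h).
\]
If $h<n^{-1/(d+1)}$, then $\ell(\hat h)\lesssim S(n^{-\alpha})\lesssim1\le h^\kappa V(h)$. This proves \eqref{eq:main}.

Finally, \eqref{eq:A} below shows that $\ell(\hat h)\lesssim\hat h^{-d-2}\le n^{3/2}$ always holds. The exceptional event therefore contributes $O(n^{-3/2})$ to $\E\,\ell(\hat h)$. Since $h^\kappa V(h)\ge1/n$, \eqref{eq:mainE} follows from \eqref{eq:main} applied with $\delta/2$. \qed

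\section{Practical application of the rule}\label{sec:pract}

\subsection{Computing the criterion}

Put $a_{ij}=A_h(X_i,X_j)$ and $e_{ij}=a_{ij}-2A_\eps(X_i,X_j)$, so that $a_{ii}=e_{ii}=0$. For each $i$, the sum over $j$ and $k$ in \eqref{eq:crit} is $w(X_i)$ times
\[
\Big(\sum_ja_{ij}\Big)\cdot\Big(\sum_ke_{ik}\Big)-\sum_ja_{ij}\cdot e_{ij}.
\]
For real $f$, one value of the criterion thus costs $O(n^2)$ operations, as does applying the graph Laplacian matrix. One may also minimize over a finite subset of $\mathcal H$. The proof of \eqref{eq:core} is unchanged for every $h\le n^{-\alpha}$ in that subset.

\subsection{One bandwidth for the whole operator}

Let $\mathsf F$ be the reproducing kernel Hilbert space of a fixed Gaussian kernel $\Gamma$ on $\R^m$, and let $f(x)=\Gamma(x,\cdot)$. For an orthonormal basis $(\phi_j)$ of $\mathsf F$,
\[
\ell(h)=\sum_j\|(\hat\Delta_h-p\Delta_\PP)\phi_j\|^2 .
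\]
This is the squared Hilbert-Schmidt norm of $\hat\Delta_h-p\Delta_\PP$ from $\mathsf F$ to $L^2(\mu)$. Theorems~\ref{thm:main} and~\ref{thm:opt} apply to it, and the criterion involves $f$ only through the numbers $\Gamma(X_i,X_j)$.

\section{Discussion}\label{sec:disc}

The rule \eqref{eq:crit} meets the two practical objectives stated in \cite{CGM16}: it uses only empirical quantities and it needs no calibration. It does so by replacing Lepski's method, and we prove nothing about the bandwidth jump heuristic suggested there.

Our results have some limits. The threshold $n_0$ is not explicit, and it depends on lower bounds for $p$ and $\|\nabla f\|$, which \eqref{eq:cgm} does not require. The factor $n^\delta$ outweighs $h^\kappa$ at bandwidths that are not polynomially small. Such bandwidths can matter in \eqref{eq:cgm} only in the degenerate case where $D(h)$ is not bounded below by a power of $h$, and there our bound may exceed \eqref{eq:cgm} by an arbitrarily small power of $n$. The best exponent $\kappa$ is unknown; on the sphere it lies between $1/2$ and $5$. Spectral losses are not treated here.

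\appendix
\section{Appendix: Gaussian integrals on $M$}

For $0<s\le1$ put $k_s(y,x)=s^{-d}e^{-|x-y|^2/8s^2}$ and
\[
G_s\phi(y)=s^2\!\int H_s(y-x)\phi(x)\dd\mu(x),\qquad L_s\phi(y)=\int H_s(y-x)[\phi(x)-\phi(y)]\dd\mu(x).
\]
We also set $L_0=\Delta$. The following facts are classical (compare \cite{CL06,GK06}). The function $\phi$ may be Hilbert-valued and $\psi$ is real.

\begin{lem}\label{lem:geo}
\begin{enumerate}
\item[(i)] $\int k_s(y,x)\dd\mu(x)\lesssim1$, $\ \|G_s\phi\|_{\mathcal C^j}\lesssim s^{-j}\|\phi\|_\infty$ for every $j$, and $\|G_s\phi-\phi\|_\infty\lesssim s\|\phi\|_{\mathcal C^1}$.
\item[(ii)] $\big|\int H_s(y-x)[\phi(x)-\phi(y)]\psi(x)\dd\mu(x)\big|\lesssim\|\psi\|_{\mathcal C^1}\|\phi\|_{\mathcal C^2}$.
\item[(iii)] There are differential operators $Q_j$ with smooth coefficients such that, for every $J\ge1$,
\[
\Big\|L_s\phi-\Delta\phi-\sum_{j=1}^{J-1}s^{2j}Q_j\phi\Big\|_\infty\lesssim s^{2J}\|\phi\|_{\mathcal C^{2J+2}}.
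\]
\item[(iv)] $\iint H_s(y-x)^2|\phi(x)-\phi(y)|^2\dd\mu\dd\mu=c_d\,s^{-d-2}\big(\|\nabla\phi\|^2+O(s\|\phi\|^2_{\mathcal C^2})\big)$, with $c_d>0$.
\item[(v)] $\iint k_s(y,x)|\phi(x)-\phi(y)|^r\dd\mu\dd\mu\lesssim s^r\|\phi\|^r_{W^{1,r}}$ for $r\in\{1,2\}$ and $\phi\in\mathcal C^1$.
\end{enumerate}
\end{lem}

\begin{proof}
Pairs $(y,x)$ outside a fixed neighbourhood of the diagonal carry a factor $O(e^{-c/s^2})$ and can be discarded. For small $v\in T_yM$ we have $|\exp_yv-y|^2=|v|^2+O(|v|^4)$. Taylor's formula writes this quantity as $v\cdot\Sigma_y(v)v$, where $\Sigma_y(v)=I+O(|v|^2)$ is symmetric and smooth in $(y,v)$. Compose $\exp_y$ with the inverse of $v\mapsto\Sigma_y(v)^{1/2}v$. This gives a parametrization $\mathcal E_y(v)=\exp_y(v+O(|v|^3))$ on a ball of fixed radius, smooth in $(y,v)$, with $|\mathcal E_y(v)-y|=|v|$ and Jacobian $1+O(|v|^2)$.

In these coordinates the kernel is an exact Gaussian, with covariance $2s^2I$ and vanishing odd moments. Taylor expansion in $v$ gives (i)--(iv), the $\mathcal C^j$ bound being obtained by first differentiating the ambient kernel. For (v), use
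\[
|\phi(\exp_yv)-\phi(y)|^r\le|v|^r\int_0^1|\nabla\phi(\exp_ytv)|^r\dd t,
\]
the bound $|\exp_yv-y|\ge|v|/2$, and the invariance of $|v|$ and of $\dd\mu(y)\dd v$ under the geodesic flow.
\end{proof}

\section{Appendix: Proofs}

The operators $L_s$ are symmetric, and for $s>0$
\begin{equation}\label{eq:u}
u_s=s^{-2}\big(G_s(pf)-f\,G_sp\big)=L_s(pf)-f\,L_sp .
\end{equation}
A $\mathcal C^1$ function on $M$ is Lipschitz for the Euclidean distance. Therefore
\begin{equation}\label{eq:A}
|A_s(y,x)|\lesssim s^{-1}k_s(y,x),\qquad|x-y|\,|A_s(y,x)|\lesssim k_s(y,x),\qquad\|A_s(\cdot,x)\|^2\lesssim s^{-d-2}.
\end{equation}
By Schur's test, the operator $A_s^*\phi(x)=\int A_s(y,x)\cdot\phi(y)\dd\mu(y)$ satisfies
\begin{equation}\label{eq:schur}
\|A_s^*\phi\|\lesssim s^{-1}\|\phi\|,\qquad\|A_s^*\phi\|_\infty\lesssim s^{-1}\|\phi\|_\infty .
\end{equation}

We need one probabilistic tool. For a bounded real function $\Phi$ of $r\le3$ variables, not necessarily symmetric, let $U[\Phi]$ be the average of $\Phi(X_{i_1},\dots,X_{i_r})$ over distinct indices at most $N$ (at most $n$ in Appendix~\ref{pf:loss}). Let $\PP_i$ denote integration in the $i$-th variable and $\pi\Phi=\prod_i(1-\PP_i)\Phi$. For a set $I$ of variables, let $\Phi_I$ be obtained by integrating out the others. Hoeffding's decomposition reads
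\[
U[\Phi]-\E\,U[\Phi]=\sum_{I\ne\emptyset}U[\pi\Phi_I],
\]
and we call $U[\pi\Phi_I]$ the \emph{component} $I$ of $\Phi$.

\begin{lem}\label{lem:U}
For a bounded function $\varphi$ of $r\le3$ variables,
\[
U[\pi\varphi]\prec\tn\varphi:=\max_{J\subset\{1,\dots,r\}}n^{-(r+|J|)/2}\sup_{x_J}\|\varphi(x_J,\cdot)\|_{L^2(\PP^{r-|J|})}.
\]
\end{lem}

\begin{proof}
By Jensen's and Minkowski's inequalities, $\tn{\pi\varphi}\le2^r\tn\varphi$. So we may assume $\varphi=\pi\varphi$. For $q>2$, Proposition 2.4 of \cite{GLZ00} bounds the $L^q$ norm of the decoupled sum of such a kernel by
\[
C_q\sum_Jn^{(r-|J|)/2}\sup_{x_J}\|\varphi(x_J,\cdot)\|_{L^2(\PP^{r-|J|})}.
\]
By \cite[Theorem 3.1.1]{dlPG99}, the $L^q$ norm of the undecoupled sum is at most a constant times that of the decoupled one; this direction needs no symmetry. Hence $\|U[\varphi]\|_{L^q}\le C_q'\tn\varphi$ for every $q>2$, and Markov's inequality concludes.
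\end{proof}

In one variable, $\tn\varphi\lesssim n^{-1/2}\|\varphi\|+n^{-1}\|\varphi\|_\infty$. We call a function of two variables \emph{$h$-local} if it is $O(h^{-2-d})$ and the integral of its absolute value in either variable is uniformly $O(h^{-2})$. Its sections then have $L^2$ norm $O(h^{-2-d/2})$. Since $nh^d\ge1$ on $\mathcal H$,
\begin{equation}\label{eq:local}
\tn\varphi\lesssim n^{-1}h^{-2-d/2}=\sigma(h)\quad\text{if $\varphi$ is $h$-local},\qquad\text{and}\qquad n^{-1/2}V(h)\le\sigma(h).
\end{equation}

It suffices to prove Propositions~\ref{prop:loss} and~\ref{prop:crit} for fixed bandwidths. Indeed, $\ell$, $R$, $V$, $\|b_h\|$ and, when $\|w\|_\infty\lesssim1$, $\Crit$ are Lipschitz on $\mathcal H$ with constants polynomial in $n$. The claimed bounds are at least $1/n$, and $D$ is nondecreasing. We can therefore round the bandwidths down to a grid of polynomial size and take a union bound.

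\subsection{Proof of Proposition \ref{prop:var}}\label{pf:var}

The uniform bounds follow from Lemma~\ref{lem:geo}(ii), and the formula for $R(h)$ from independence. By \eqref{eq:A}, the double integral is $O(h^{-d-2})$. By Lemma~\ref{lem:geo}(iv) and \eqref{eq:class}, it is at least $c_dB^{-1}h^{-d-2}(B^{-2}-Ch)$. Since $\|u_h\|\lesssim1$, the lower bound follows for small $h$. \qed

\subsection{Proof of Proposition \ref{prop:orth}}

Let $\Pi_\lambda$ be the orthogonal projection on the eigenfunctions of $-\Delta$ with eigenvalue at most $\lambda^2$, and $\Pi_\lambda^\perp=I-\Pi_\lambda$. Fix $0<\theta\le\min\{1/4,\gamma/7\}$ and put $\lambda_0=h^{-1-2\theta}$. We show that $g$ has little mass at high frequencies and that $b_\eps$ has little mass at low frequencies. The first step is in the spirit of the inverse theorems of approximation theory \cite{DL93}.

\paragraph{Step 1: high frequencies of $f$ and $g$.}
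Let $\lambda\ge\lambda_0$ and $\eta=\lambda^{-1+\theta}$. Then $\eta\le h$, because $(1+2\theta)(1-\theta)\ge1$. By Lemma~\ref{lem:geo}(i),
\[
\rho_\eta:=4G_{\eta/2}p-G_\eta p=3p+O(\eta)\ge1/B
\]
if $h_0$ is small enough. Define
\[
f_\eta=\frac{4G_{\eta/2}(pf)-G_\eta(pf)}{\rho_\eta}.
\]
By \eqref{eq:u}, $\rho_\eta(f_\eta-f)=\eta^2(b_{\eta/2}-b_\eta)$. Together with Lemma~\ref{lem:geo}(i), this gives
\[
\|f-f_\eta\|\lesssim\eta^2D(h),\qquad\|f_\eta\|_{\mathcal C^j}\lesssim\eta^{-j}\quad\text{for every }j.
\]
For $s\in[h,1]$, the function $\tilde u_s=s^{-2}(G_s(pf)-f_\eta G_sp)$ then satisfies
\[
\|u_s-\tilde u_s\|\lesssim h^{-2}\eta^2D(h),\qquad\|\tilde u_s\|_{\mathcal C^j}\lesssim h^{-2}\eta^{-j}.
\]
Apply $\|\Pi_\lambda^\perp\phi\|\le\lambda^{-2j}\|\Delta^j\phi\|$ to $f_\eta$ and to $\tilde u_s$, with $j$ fixed so that $2j\theta\ge k+2$. Since $(\lambda\eta)^{-2j}=\lambda^{-2j\theta}\le\lambda^{-2}h^k$, we get
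\begin{equation}\label{eq:high}
\|\Pi_\lambda^\perp f\|+h^2\|\Pi_\lambda^\perp g\|\lesssim\lambda^{-2+2\theta}\,\mathsf D\qquad(\lambda\ge\lambda_0).
\end{equation}
Summing over dyadic frequency bands yields
\begin{equation}\label{eq:highgrad}
\|\nabla\Pi_\lambda^\perp f\|+h^2\|\nabla\Pi_\lambda^\perp g\|\lesssim\lambda^{-1+2\theta}\,\mathsf D\qquad(\lambda\ge\lambda_0).
\end{equation}
In particular $\|g\|_{H^1}\lesssim\lambda_0\|g\|+h^{-2}\lambda_0^{-1+2\theta}\mathsf D\le h^{-1-2\theta}(\|g\|+\mathsf D)$, which proves \eqref{eq:bern}.

\paragraph{Step 2: low frequencies of $b_\eps$.}
Let $\lambda\ge\lambda_0$, and let $\phi=\Pi_\lambda\phi$ with $\|\phi\|=1$. By \eqref{eq:u}, the symmetry of $L_s$ and Green's formula,
\begin{equation}\label{eq:weak}
\langle\phi,b_s\rangle=\int p\,\Big[f\cdot(L_s-L_0)\phi-(L_s-L_0)(\phi\cdot\Pi_\lambda f)\Big]\dd\mu-\int p\,(L_s-L_0)\psi\dd\mu,
\end{equation}
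where $\psi=\phi\cdot\Pi_\lambda^\perp f$. By Lemma~\ref{lem:geo}(v),
\[
\Big|\int p\,L_s\psi\dd\mu\Big|=\frac12\Big|\iint H_s(y-x)[p(x)-p(y)][\psi(x)-\psi(y)]\dd\mu\dd\mu\Big|\lesssim\|\psi\|_{W^{1,1}},
\]
and Green's formula gives the same bound for $s=0$. By the Cauchy-Schwarz inequality, \eqref{eq:high} and \eqref{eq:highgrad},
\[
\|\psi\|_{W^{1,1}}\lesssim\lambda\|\Pi_\lambda^\perp f\|+\|\nabla\Pi_\lambda^\perp f\|\lesssim\lambda^{-1+2\theta}\mathsf D .
\]

We expand the first integral of \eqref{eq:weak} by Lemma~\ref{lem:geo}(iii). By Sobolev's embedding, $\phi$ and $\phi\cdot\Pi_\lambda f$ have $\mathcal C^j$ norms $O(\lambda^{j+2d})$. For $s\le\zeta:=\lambda^{-1-\theta}$, the remainder at order $J$ is thus $O(\lambda^{2+2d-2J\theta})$. This is $O(\lambda^{-1}h^k)$ if we fix $J$ with $2J\theta\ge2d+3+k$. Hence there is a polynomial $\mathcal Q$ of degree less than $J$, with $\mathcal Q(0)=0$, such that
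\[
\langle\phi,b_s\rangle=\mathcal Q(s^2)+O(\lambda^{-1+2\theta}\mathsf D)\qquad(0<s\le\zeta).
\]
Since $\zeta\le h$, the left-hand side is at most $D(h)$ in absolute value. So $|\mathcal Q|\lesssim\mathsf D$ on $[0,\zeta^2]$. Markov's inequality for polynomials gives $|\mathcal Q'|\lesssim\zeta^{-2}\mathsf D$ on this interval, and therefore $|\mathcal Q(\eps^2)|\lesssim(\eps/\zeta)^2\mathsf D$ if $\eps\le\zeta$. If $\eps>\zeta$, we use $\|b_\eps\|\le\mathsf D$ instead. Taking the supremum over $\phi$,
\begin{equation}\label{eq:low}
\|\Pi_\lambda b_\eps\|\lesssim\Big(\min\{1,\eps^2\lambda^{2+2\theta}\}+\lambda^{-1+2\theta}\Big)\mathsf D\qquad(\lambda\ge\lambda_0).
\end{equation}

\paragraph{Step 3: conclusion.}
With $\lambda_j=2^j\lambda_0$,
\[
|\langle g,b_\eps\rangle|\le\|g\|\,\|\Pi_{\lambda_0}b_\eps\|+\sum_{j\ge0}\|\Pi^\perp_{\lambda_j}g\|\,\|\Pi_{\lambda_{j+1}}b_\eps\| .
\]
Since $(1+2\theta)(2+2\theta)\le2+7\theta$, the first term is $O\big(h^{-7\theta}(\eps^2/h^2+h)\|g\|\mathsf D\big)$ by \eqref{eq:low}. By \eqref{eq:high} and \eqref{eq:low}, the sum is at most a constant times
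\[
\frac{\mathsf D^2}{h^2}\Big(\sum_{\lambda_j\le1/\eps}\eps^2\lambda_j^{4\theta}+\sum_{\lambda_j>1/\eps}\lambda_j^{-2+2\theta}+\sum_j\lambda_j^{-3+4\theta}\Big)\lesssim\frac{\mathsf D^2}{h^2}\big(\eps^{2-4\theta}+h^{3-4\theta}\big).
\]
As $\eps\le h$ and $7\theta\le\gamma$, this proves \eqref{eq:orth}. \qed

\subsection{Proof of Proposition \ref{prop:loss}}\label{pf:loss}

Let $a(x)=A_h(\cdot,x)-u_h$ and $\varphi(x,z)=\langle A_h(\cdot,x),A_h(\cdot,z)\rangle$. Then $\pi\varphi(x,z)=\langle a(x),a(z)\rangle$, and expanding the square gives
\[
\ell(h)-R(h)=2\,U[\pi A_h^*b_h]+\frac{n-1}n\,U[\pi\varphi]+\frac1n\,U\big[\pi\|a(\cdot)\|^2\big].
\]
We apply Lemma~\ref{lem:U} to each term. By \eqref{eq:schur}, $\tn{A_h^*b_h}\lesssim\|b_h\|/(h\sqrt n)+1/(nh)$, and $1/(nh)\le\sigma(h)$. By \eqref{eq:A}, $\varphi$ is $h$-local and $\|a(x)\|^2/n\lesssim V(h)$. So the last two terms are $\prec\sigma(h)$ by \eqref{eq:local}. \qed

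\subsection{Proof of Proposition \ref{prop:crit}}

Write $W=W(h,h')$ and $g=u_h-u_{h'}$. The norms of $b_\eps$, $b_h$, $b_{h'}$ and $g$ are $O(W^{1/2})$. From $h\ge n^{-1/(d+1)}$ we get $\tau\le h^{1/2}$ and $\eps^2/h^2\le h^{2/d}$. We apply Proposition~\ref{prop:orth} with $k=1/\alpha$, so that $h^k\le1/n\le W^{1/2}$. Since $1/(h\sqrt n)\le h^{d/2}W^{1/2}$, it gives, for every $\gamma>0$,
\begin{equation}\label{eq:det}
n^{-1/2}\|g\|_{H^1}+|\langle g,b_\eps\rangle|\lesssim n^\gamma h^\kappa W .
\end{equation}

\paragraph{The weights.}
We have $\E\hat p=G_\tau p=p+O(\tau)$. The gradient of $G_\tau p$ at $y$ is the tangential part of $\frac12\int H_\tau(y-x)(x-y)p(x)\dd\mu(x)$, which is $O(1)$ by Lemma~\ref{lem:geo}(ii). Bernstein's inequality on a net of $M$ of polynomial size gives
\[
\|\hat p-G_\tau p\|_\infty\prec(n\tau^d)^{-1/2}=\tau^{3/2},\qquad\|\nabla\hat p-\nabla G_\tau p\|_\infty\prec(n\tau^{d+2})^{-1/2}=\tau^{1/2}.
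\]
Thus, outside an event of probability smaller than any power of $n$,
\begin{equation}\label{eq:w}
\|wp-1\|_\infty\lesssim\tau,\qquad\|w\|_{\mathcal C^1}\lesssim1 .
\end{equation}
From now on we condition on $(X_i)_{i>N}$ and assume \eqref{eq:w}.

\paragraph{The mean.}
Let $\dd\nu=wp\dd\mu$. The conditional mean of $\Crit(h)$ is
\[
\|u_h\|_\nu^2-2\langle u_h,u_\eps\rangle_\nu+\frac1n\iint|A_h(y,x)|^2\dd\nu(y)\dd\PP(x).
\]
Up to a quantity independent of $h$, the first two terms equal $\|b_h\|_\nu^2-2\langle b_h,b_\eps\rangle_\nu$. After this rewriting, replacing $\nu$ by $\mu$ costs $O(\tau W)$, at $h$ and at $h'$. By Proposition~\ref{prop:var}, the conditional mean of $\Crit(h)-\Crit(h')$ is therefore
\[
R(h)-R(h')-2\langle g,b_\eps\rangle+O(\tau W+1/n).
\]
By \eqref{eq:det}, this is $R(h)-R(h')+O(n^\gamma h^\kappa W)$.

\paragraph{Symmetrization.}
Since $A_\eps(y,z)=-A_\eps(z,y)$, we can write $\Crit(h)=U[\Phi^h]-U[\Psi^h]+U[\Theta^h]$, where
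\begin{align*}
\Phi^h(y,x,z)&=w(y)A_h(y,x)\cdot A_h(y,z),\\
\Psi^h(y,x,z)&=\big[w(y)A_h(y,x)-w(z)A_h(z,x)\big]\cdot A_\eps(y,z),\\
\Theta^h(y,x)&=n^{-1}w(y)|A_h(y,x)|^2 .
\end{align*}
This is a discrete form of the integration by parts used in \cite{HMW90,Hyv05}. We claim that
\[
|w(y)A_h(y,x)-w(z)A_h(z,x)|\lesssim h^{-2}|y-z|\,\big(k_h(y,x)+k_h(z,x)\big).
\]
For $|y-z|\ge h$ this follows from \eqref{eq:A}. For $|y-z|<h$, use that $w$ is Lipschitz and that
\[
A_h(y,x)-A_h(z,x)=[H_h(y-x)-H_h(z-x)][f(x)-f(y)]+H_h(z-x)[f(z)-f(y)].
\]
With $t=|x-y|/h$, the mean value theorem bounds the first term by a constant times $h^{-d-2}|y-z|\,t(1+t)e^{-(t-1)_+^2/4}\lesssim h^{-2}|y-z|k_h(y,x)$. The second term is $O(h^{-2}|y-z|k_h(z,x))$, which proves the claim.

Consequently $|\Phi^h|$ and $|\Psi^h|$ are both at most a constant times
\begin{equation}\label{eq:maj}
h^{-2}\,k_s(y,z)\,\big(k_h(y,x)+k_h(z,x)\big),
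\end{equation}
with $s=h$ and $s=\eps$ respectively. In both cases $s^{-d}\le n$.

\paragraph{The fluctuations.}
We bound all Hoeffding components by Lemma~\ref{lem:U}. Items (a)--(d) apply to $h$ and $h'$ separately, and we use that $\sigma(h')\le\sigma(h)$. Items (e) and (f) concern the difference.

\begin{enumerate}
\item[(a)] \emph{All components of $\Theta^h$.} We have $|\Theta^h|\lesssim V(h)k_h$ and $V(h)\le h^{-2}$. So $\Theta^h$ is $h$-local and its two marginals are $O(V(h))$. By \eqref{eq:local}, these components are $\prec\sigma(h)$.

\item[(b)] \emph{The component $\{y,x,z\}$ of $\Phi^h$ and of $\Psi^h$.} With at most one variable fixed, \eqref{eq:maj} has $L^2$ norm $O(h^{-2}(hs)^{-d/2})=O(h^{-2-d/2}n^{1/2})$, and the prefactor in $\tn\cdot$ is at most $n^{-3/2}$. With two or three variables fixed, we use the uniform bound $O(h^{-2}(hs)^{-d})=O(h^{-2-d/2}n^{3/2})$, and the prefactor is at most $n^{-5/2}$. These components are $\prec\sigma(h)$.

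\item[(c)] \emph{The three components of order two of $\Phi^h$, and the components $\{y,x\}$ and $\{x,z\}$ of $\Psi^h$.} Integrating \eqref{eq:maj} in the missing variable gives an $h$-local function. These components are $\prec\sigma(h)$.

\item[(d)] \emph{The components $\{x\}$ and $\{z\}$ of $\Phi^h$, and $\{x\}$ of $-\Psi^h$.} Their sum is $U[\pi\varphi]$ with $\varphi=2A_h^*\big(wp\,(b_h-b_\eps)\big)$. By \eqref{eq:schur}, both at $h$ and at $h'$ it is $\prec W^{1/2}/(h\sqrt n)+1/(nh)\lesssim h^{d/2}W$.

\item[(e)] \emph{The component $\{y\}$ of $\Phi^h-\Phi^{h'}$.} The marginal is $w\,g\cdot(u_h+u_{h'})$, and $u_h,u_{h'}$ are uniformly bounded. This component is $\prec n^{-1/2}\|g\|+1/n$.

\item[(f)] \emph{The components $\{y,z\}$, $\{y\}$ and $\{z\}$ of $\Psi^h-\Psi^{h'}$.} Integration in $x$ gives
\[
\chi(y,z)=\big[(wg)(y)-(wg)(z)\big]\cdot A_\eps(y,z).
\]
By \eqref{eq:maj}, $|\chi|\lesssim h^{-2}k_\eps$. Hence $\|\chi\|_\infty\lesssim h^{-2}n$, and the sections of $\chi$ have $L^2$ norm $O(h^{-2}n^{1/2})$. By \eqref{eq:A}, \eqref{eq:w} and Lemma~\ref{lem:geo}(v),
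\[
\|\chi\|^2_{L^2(\PP^2)}\lesssim\eps^{-d-2}\iint k_\eps(y,z)\,|(wg)(y)-(wg)(z)|^2\dd\mu\dd\mu\lesssim n\,\|g\|_{H^1}^2 .
\]
The two marginals of $\chi$ are uniformly $O(h^{-2})$. By the Cauchy-Schwarz inequality and Lemma~\ref{lem:geo}(v), their $L^2$ norms are $O(\|g\|_{H^1})$. The three components are thus $\prec n^{-1/2}\|g\|_{H^1}+n^{-1}h^{-2}$.
\end{enumerate}

This list is exhaustive. We have $n^{-1}h^{-2}\le\sigma(h)\le h^{d/2}W\le h^\kappa W$. With \eqref{eq:det}, every component is $\prec h^\kappa W$. \qed

\subsection{Proofs of Proposition \ref{prop:order} and Theorem \ref{thm:opt}}

If $p$ and $f$ are smooth, \eqref{eq:u} and Lemma~\ref{lem:geo}(iii) give, for every $J$,
\[
b_h=\sum_{j=1}^{J-1}h^{2j}\big(Q_j(pf)-fQ_jp\big)+O(h^{2J}).
\]
The order is $2j$ if the $j$-th coefficient is the first nonzero one, and it is infinite if all coefficients vanish. This proves Proposition~\ref{prop:order}.

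By the Borel-Cantelli lemma, \eqref{eq:main} and the bound of Proposition~\ref{prop:loss} hold almost surely for large $n$. For $h\in\mathcal H$ with $h\le h_0$, that bound and Proposition~\ref{prop:var} give
\begin{equation}\label{eq:ratio}
\frac{\ell(h)}{R(h)}-1\prec\Big(\frac{h^dV(h)}{R(h)}\Big)^{1/2}.
\end{equation}

Suppose $\beta<\infty$, and choose $\bar h\le h_0$ such that $\|b_h\|\ge h^{\beta+1}$ on $(0,\bar h]$. There $h^dV(h)/R(h)\lesssim\min\{h^d,\,n^{-1}h^{-2\beta-4}\}$, which is at most a fixed negative power of $n$. So $\ell/R\to1$ uniformly on $\mathcal H\cap(0,\bar h]$. Let $h_*$ minimize either $\ell$ on this set or $R$ on $(0,\bar h]$. Since $R\asymp\|b_h\|^2+V$ and $\|b_h\|=h^{\beta+o(1)}$, comparison with the bandwidth $n^{-1/(2\beta+d+2)}$ shows that
\[
h_*=n^{-1/(2\beta+d+2)+o(1)}.
\]
We also have $D(h)=h^{\beta+o(1)}$, so $D(h_*)^2+V(h_*)\le n^{o(1)}R(h_*)$. It remains to evaluate \eqref{eq:main} or \eqref{eq:mainE} at $h_*$, with $\delta<\kappa/(2\beta+d+2)-c$.

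If $\beta=\infty$, then $D(h)^2\le1/n\le V(h)\lesssim R(h)$ for all $h\le n^{-\alpha}$ and large $n$. By \eqref{eq:ratio}, $\ell/R\to1$ uniformly on $\mathcal H\cap(0,n^{-\alpha}]$. We conclude by Theorem~\ref{thm:main} with $\delta<\alpha\kappa-c$. \qed

\subsection{Proof of Theorem \ref{thm:low}}

We add a fast oscillation to $f$ and choose the density so that the bias almost vanishes at one prescribed bandwidth. Two choices of this bandwidth lead to densities that cannot be told apart. A quantity is called \emph{negligible} if it is $O(n^{-q})$ for every $q$.

The expressions $u_s[p,f]$, $T[p,f]=p\Delta f+2\nabla p\cdot\nabla f$ and $b_s[p,f]=u_s[p,f]-T[p,f]$ are bilinear and make sense for signed $p$. By Lemma~\ref{lem:geo}(ii),
\begin{equation}\label{eq:bil}
\|T[p,f]\|+\|b_s[p,f]\|\lesssim\|p\|_{\mathcal C^1}\|f\|_{\mathcal C^2}.
\end{equation}

\paragraph{The unperturbed pair.}
Let $p_0=1/(4\pi)$ and $f_0=t$, where $t=x_3$. For fixed $y$, the image of $\mu$ under $x\mapsto r=|x-y|^2$ is $\pi\dd r$ on $[0,4]$. The mean of $f_0$ on the corresponding circle is $(1-r/2)f_0(y)$. Hence
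\[
G_s1=1-e^{-1/s^2},\qquad L_sf_0=-\frac{f_0}{8s^4}\int_0^4re^{-r/4s^2}\dd r=-2f_0+O(e^{-1/(2s^2)}).
\]
Since $\Delta f_0=-2f_0$, we get $b_s[p_0,f_0]=O(e^{-1/(2s^2)})$. For a function $\psi$ of $t$, with $\omega=\sqrt{1-t^2}$, we have
\[
\Delta\psi=(\omega^2\psi')',\qquad T[\psi,f_0]=-2t\psi+2\omega^2\psi'=2\omega\,(\omega\psi)' .
\]

\paragraph{The perturbations.}
Set
\[
\Lambda=n^{1/200},\qquad h_j=j\Lambda^{-10}\quad(j=1,2),\qquad\lambda=\Lambda^{22},\qquad a=\Lambda n^{-1/2}.
\]
Fix a smooth even function $\chi\ne0$ with compact support in $(-1/2,1/2)$. Define
\[
f_1=a\,\chi(t)\sin\lambda t,\qquad\psi_j(t)=-\frac{p_0}{2\omega(t)}\int_{-1}^t\frac{(\Delta+h_j^{-2})f_1}{\omega}.
\]
The integrand is odd, so $\psi_j$ is smooth and supported in $(-1/2,1/2)$. By construction,
\begin{equation}\label{eq:cancel}
T[\psi_j,f_0]=-p_0(\Delta+h_j^{-2})f_1 .
\end{equation}
The integrand has the form $a\lambda^2\operatorname{Im}(c_j(t)e^{i\lambda t})$, where $c_j$ is supported in the support of $\chi$ and each of its derivatives is bounded uniformly in $n$. One integration by parts gives
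\begin{equation}\label{eq:psi}
\|\psi_j\|_{\mathcal C^k}\lesssim a\lambda^{k+1},\qquad\|\psi_1-\psi_2\|_\infty\lesssim\frac a{\lambda h_1^2}=\frac1{\Lambda\sqrt n}.
\end{equation}

Let $\phi$ be a smooth function on the sphere. Averaging $\phi$ over longitudes and integrating by parts repeatedly in $t$, we obtain, for every $k$,
\begin{equation}\label{eq:osc}
\Big|\int f_1\phi\dd\mu\Big|+\Big|\int\psi_j\phi\dd\mu\Big|\lesssim a\lambda^{2-k}\|\phi\|_{\mathcal C^k}.
\end{equation}
For $\psi_j$, one first writes the integral as that of $-(\omega\psi_j)'$ against a primitive of the averaged $\phi/\omega$. In particular $m_j=\int\psi_j\dd\mu$ is negligible. We take
\[
f^{(n)}=f_0+f_1,\qquad p^{(n)}_j=\frac{p_0+\psi_j}{1+m_j}.
\]
Since $a\lambda^3=\Lambda^{67}n^{-1/2}\to0$, these converge as announced, and $p_j^{(n)}$ is a positive density for large $n$.

\paragraph{The infimum is small.}
We have $\|H_{h_j}(y-\cdot)\|_{\mathcal C^k}\lesssim h_j^{-4-k}$ and $\lambda h_j\ge\Lambda^{12}$. By \eqref{eq:osc}, $G_{h_j}f_1$ and $u_{h_j}[\psi_j,f_0]$ are negligible. Up to negligible terms, \eqref{eq:u} and \eqref{eq:cancel} thus give
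\[
b_{h_j}[p_0,f_1]=-p_0(\Delta+h_j^{-2})f_1=-b_{h_j}[\psi_j,f_0].
\]
These two terms cancel. By \eqref{eq:bil}, the remaining term $b_{h_j}[\psi_j,f_1]$ has norm $O(a^2\lambda^4)=O(\Lambda^{90}/n)=O(n^{-1/2})$. For the $j$-th pair we therefore have
\[
R(h_j)\lesssim V(h_j)\le\Lambda^{40}/n .
\]
By \eqref{eq:bil} again, $D(h_j)\lesssim a\lambda^2$, so that $h_j^5D(h_j)^2\lesssim\Lambda^{40}/n$. The infimum in the theorem is thus $O(\Lambda^{40}/n)$ for both pairs.

\paragraph{Every estimator is worse.}
By \eqref{eq:cancel} and \eqref{eq:bil}, the two targets differ by $-p_0(h_1^{-2}-h_2^{-2})f_1$, up to a term of norm $O(n^{-1/2})$. Since $\|f_1\|\asymp a$, their squared distance is of order $\Lambda^{42}/n$. By \eqref{eq:psi}, the chi-square divergence between the two densities is $O(\Lambda^{-2}/n)$. So the total variation distance between the laws of the two samples tends to zero.

The function $f^{(n)}$ is the same in both cases. Le Cam's two-point bound \cite[Chapter 2]{Tsy09} then shows that any estimator has risk $\gtrsim\Lambda^{42}/n$ for one of the two pairs. Since $\Lambda^2=n^{1/100}$, the theorem follows. \qed

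\end{document}
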